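# On the Glivenko-Cantelli Theorem for Convex Sets and Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $G_n$ be the largest error of the empirical distribution over the convex subsets of $R^d$. For $d\ge4$, every log-concave distribution and every $n$, we determine $EG_n$ up to factors independent of the dimension. It is comparable to the largest mass that can be cut from a convex set by caps of mass at most $1/n$, and no $n$ equally weighted points improve on it by more than an absolute factor. For $n\ge d^{d/2}$ it is comparable to $d\,n^{-2/(d+1)}$ times a maximal weighted affine surface area. The supremum of $EG_n$ over log-concave distributions is $1-(1-n^{-2/(d+1)})^{d/2}$, up to a factor which tends to 1 as $d\to\infty$, uniformly in $n$. This proves a conjecture of Kur, Dagan and Rakhlin. A version of the cap formula with an additive error holds for arbitrary distributions.

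Let $X_1,X_2,\dots$ be independent random points of $R^d$ with distribution $P$, let $P_n$ be the empirical distribution of the first $n$, and put
$$G_n=\sup_K|P_n(K)-P(K)|,$$
where $K$ runs through the closed convex sets. By regularity of measures, the supremum is the same over all convex Borel sets, or over the polytopes with rational vertices. In particular $G_n$ is measurable. Ranga Rao [20] proved that $G_n\to0$ a.s. whenever $P$ has a density. Three quantitative questions remain:

1) Which property of $P$ determines the size of $G_n$ for a given $n$?

2) How does this size depend on the dimension, and which distributions are the worst and the best?

3) Can $n$ well chosen points do much better than $n$ random points?

Topsøe [24] decided questions of uniform convergence by the mass of $\delta$-boundaries. For certain classes he calculated the limit of $G_n$, the Glivenko-Cantelli constant, as the largest non-atomic mass of a boundary. He named the rate of convergence as a problem beyond his method. We shall see that for convex sets the largest boundary mass also gives the rate, once the thickness of the boundary is measured by $P$ instead of by a metric.

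For a closed convex set $K$ and $\varepsilon>0$, let $\partial_\varepsilon K$ be the set of points of $K$ which lie in some open halfspace $H$ with $P(H\cap K)\le\varepsilon$. For Lebesgue measure this is the wet part of Bárány and Larman [2]. The remainder $K_\varepsilon=K\setminus\partial_\varepsilon K$ is closed and convex. Define
$$w(\varepsilon)=\sup_K P(\partial_\varepsilon K).$$
The function $w$ is non-decreasing and affinely invariant, and equals 1 for $\varepsilon\ge1$. Compact sets $K$ suffice in the supremum. Note that a point of $K$ belongs to $\partial_\varepsilon K$ if it lies in a closed halfspace $H$ with $P(H\cap K)<\varepsilon$.

By $D_n$ we denote the infimum of $G_n$ over all positions of the $n$ points. Lebesgue measure is $\lambda$, the closed unit ball is $B$, and $\omega_d=\lambda(B)$. The letters $c,C,C_0,C_1$ denote positive absolute constants, the first two varying from place to place. We write
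$$\alpha=\frac2{d+1},\qquad \theta=1-\alpha .$$

The first result makes no assumption on $P$.

**Theorem 1.** *For every probability measure $P$ on $R^d$, every $n\ge1$ and every $\varepsilon>0$,*
$$(1-n\varepsilon)\,w(\varepsilon)\le EG_n\le w(\varepsilon)+C\sqrt{\frac{d\log 2n}{n\varepsilon}},\qquad D_n\ge\frac14\,w\Big(\frac1{4n}\Big).$$
*In particular $G_n\to w(0+)$ a.s.*

*Proof.* Fix $K$, and let $M$ be the convex hull of the sample points in $K$. Then $P_n(M)=P_n(K)$, so $EG_n\ge EP(K\setminus M)$. A point of $\partial_\varepsilon K$ lies outside $M$ with probability at least $1-n\varepsilon$. This gives the first inequality.

Next consider any $n$ points, take $\varepsilon=1/(4n)$ and put $v=P(\partial_\varepsilon K)$. If $P_n(\partial_\varepsilon K)\ge2v$, one of $K$ and $K_\varepsilon$ has error at least $v/2$. Otherwise, for each of the given points in $\partial_\varepsilon K$, remove from $K$ an open halfspace which contains the point and cuts off mass at most $\varepsilon$. The resulting set contains $K_\varepsilon$ and has the same $P_n$-measure. Its $P$-measure exceeds that of $K_\varepsilon$ by at least $v-2nv\varepsilon=v/2$. Hence $D_n\ge v/4$.

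For the upper bound we may assume $2/n\le\varepsilon\le1$. Given $K$, start from $Q=R^d$. As long as some open halfspace $H$ disjoint from $K$ has $P(H\cap Q)>\varepsilon/2$, replace $Q$ by $Q\setminus H$. The final $Q$ belongs to the class $\mathfrak P$ of intersections of at most $k=\lfloor2/\varepsilon\rfloor$ closed halfspaces.

Halfspaces have Vapnik-Chervonenkis dimension $d+1$. Therefore (see [7]) $\mathfrak P$ has at most $(n+1)^{(d+1)k}$ traces on $n$ points, and it has a $1/n$-net in $L^1(P)$ with at most $\exp(Cdk\log2n)$ members. Choose $Q'$ in this net with $P(Q\triangle Q')\le1/n$. A point outside $K$ lies in an open halfspace $H$ disjoint from $K$, and then $P(H\cap Q')\le\varepsilon$. Thus
$$Q'_\varepsilon\subset K\subset Q,\qquad P(Q\setminus Q'_\varepsilon)\le w(\varepsilon)+1/n .$$
The expected largest error over the sets $Q$ and $Q'_\varepsilon$ is at most $C\sqrt{dk\log(2n)/n}$, by the inequalities of Vapnik-Chervonenkis and Hoeffding. This proves the upper bound.

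It follows that $EG_n\to w(0+)$. By the bounded differences inequality, $G_n-EG_n\to0$ a.s. ⌟

**Remark.** For convex sets, Topsøe's sufficient condition ([24], Lemma 2) is also necessary. Call a pair of Borel sets $A\subset A'$ a *bracket* of size $P(A'\setminus A)$, covering the sets between $A$ and $A'$. The halfspaces are covered by finitely many brackets of any given size ([11], Theorem 1.3), and hence so is $\mathfrak P$. Choosing one $Q'$ in each such bracket, we see from the proof above that the same holds for the closed convex sets if $w(0+)=0$. By Lusin's theorem, $R^d$ then splits into a null set and countably many compact sets on which a countable system of arbitrarily fine brackets has continuous indicators. On each piece, weak convergence to the restriction of $P$ is uniform over the convex sets, which is Topsøe's condition.

The earlier work on rates is as follows. In 1975 Schmidt [21] proved $D_n\ge c_dn^{-\alpha}$ for the uniform distribution on a cube. In 1977 Stute [23] obtained this rate, up to a logarithmic factor, for random points with a bounded density of compact support and $d\ge3$. In 1982 Dudley [6] showed that an unbounded extra factor does occur for $d=3$. For $d\le2$ the central limit theorem excludes the rate $n^{-\alpha}$. In 2019 Kur, Dagan and Rakhlin [15] proved $EG_n\le C_dn^{-\alpha}$ for log-concave $P$ and $d\ge4$, with $C_d$ unspecified; see also Han [10]. For the ball they found the order $d\,n^{-\alpha}$, and they conjectured that this is the worst case among log-concave distributions ([15], Remark 5).

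Theorem 2 below proves the conjecture with the asymptotically exact constant. Theorem 3 gives two-sided estimates for each log-concave distribution separately, and Theorem 4 identifies the best case. Theorem 3 uses the slicing theorem of Klartag and Lehec [13]. Theorem 4 also uses their thin-shell theorem, which we cite from the preprint [14].

From now on $d\ge4$, and a log-concave distribution is one with a log-concave density on $R^d$.

## The Worst Log-Concave Distributions

Put
$$b(\varepsilon)=1-(1-\varepsilon^\alpha)_+^{d/2}.$$
This is a concave non-decreasing function of $\varepsilon^\alpha$, hence also of $\varepsilon$. It satisfies
$$\min(1,\varepsilon^\alpha)\le b(\varepsilon)\le\tfrac d2\varepsilon^\alpha,\qquad b(t\varepsilon)\le t^\alpha b(\varepsilon)\quad(t\ge1).\tag1$$

**Theorem 2.** *Let $d\ge4$ and $n\ge1$. Every log-concave distribution on $R^d$ satisfies*
$$EG_n\le d^{C/d}\,b(1/n),$$
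*and the uniform distribution on a ball satisfies $EG_n\ge d^{-C/d}\,b(1/n)$.*

In particular $EG_n\le Cd\,n^{-\alpha}$ for all log-concave $P$. If $d\to\infty$ and $d\,n^{-\alpha}\to0$, the worst case is asymptotic to $\frac d2n^{-\alpha}$. If instead $d\,n^{-\alpha}\to y>0$, it tends to $1-e^{-y/2}$.

We first estimate $w$. Then we improve the additive error in Theorem 1, which is too large to give rates.

**Lemma 1.** *If $P$ is uniform on a convex body $K$, then $P(\partial_\varepsilon K)\le d^{C/d}b(\varepsilon)$ for all $\varepsilon>0$. If $K=B$, then $P(\partial_\varepsilon B)\ge b(\varepsilon/d)$.*

*Proof.* For $0\ne x\in B$ let $q(x)$ be the relative volume of the cap $\{y\in B:\langle y-x,x\rangle\ge0\}$. Compare the cap with a cone and a cylinder, and use $1/2\le\omega_{d-1}/\omega_d\le d/2$. This gives
$$\frac1{4d}(1-|x|^2)^{1/\alpha}\le q(x)\le d\,(1-|x|^2)^{1/\alpha}.$$
So the relative volume of $\{q<v\}$ lies between $b(v/d)$ and $b(4dv)$. The second assertion follows.

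Take $m\ge d+1$ independent uniform points in $B$. The lens $B\cap(2x-B)$ is symmetric about $x$ and has relative volume $2q(x)$. Given that $N\ge1$ of the points fall in the lens, Wendel's theorem [25] says that their convex hull misses $x$ with probability
$$\Pr\{\mathrm{Bin}(N-1,\tfrac12)\le d-1\}\le\Pr\{\mathrm{Bin}(N,\tfrac12)\le d\}.$$
The last bound is valid for $N=0$ too. Hence the hull of all the points misses $x$ with probability at most
$$\Pr\{\mathrm{Bin}(m,q(x))\le d\}=\Pr\{U>q(x)\},$$
where $U$ is the $(d+1)$-th smallest of $m$ independent uniform variables on $[0,1]$. By concavity, the expected relative volume missed is at most
$$E\,b(4dU)\le b\Big(\frac{4d(d+1)}{m+1}\Big).$$

By Groemer's theorem [9], ellipsoids minimize the expected relative volume of the hull among convex bodies. So the same bound holds for $K$. It is trivial when $m\le d$. Now take $m=\lfloor1/(d\varepsilon)\rfloor$. A point of $\partial_\varepsilon K$ is missed with probability at least $1-1/d$, whence $(1-1/d)P(\partial_\varepsilon K)\le b(5d^3\varepsilon)$. Apply (1). ⌟

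Let $P$ be log-concave. We use the version $p$ of its density which is continuous in the interior of the support and zero elsewhere. Put $\|p\|=\sup p$ and $V=\log(\|p\|/p)$. For $s>0$ let $L_s$ be the closure of $\{V<s\}$. These nested convex bodies have a common point $x_0$. By convexity of $V$, the sets $(L_s-x_0)/s$ decrease as $s$ increases.

For a closed convex $K$ put
$$g_K(s)=\|p\|e^{-s}\lambda(K\cap L_s),\qquad g=g_{R^d}.$$
Then $g_K\le g\le1$ and $\int_0^\infty g_K=P(K)$. We shall need
$$\int V\,dP\le d,\qquad\int_0^\infty g^\theta\le d^{C/d},\qquad\int_T^\infty g^\theta\le Ce^{-T/4}\quad(T\ge10d).\tag2$$

To see this, note that $g(s)/(s^de^{-s})$ is non-increasing. So the mean $1+\int V\,dP$ of the density $g$ is at most the mean $d+1$ of the corresponding gamma density. The inequalities of Hölder and Jensen then give
$$\int g^\theta\le\Big(\int g(s)(1+s)^{3/(d-1)}ds\Big)^\theta\Big(\int(1+s)^{-3/2}ds\Big)^\alpha\le(d+2)^{3\alpha/2}2^\alpha .$$
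Finally $g(s)\le(s/d)^de^{d-s}\le e^{-s/2}$ for $s\ge10d$, and $\theta\ge3/5$.

**Lemma 2.** *For log-concave $P$, closed convex $K$, $\varepsilon>0$ and $T\ge0$,*
$$P(\partial_\varepsilon K\cap\{V\ge T\})\le d^{C/d}b(\varepsilon)\int_T^\infty g^\theta .$$
*In particular $w(\varepsilon)\le d^{C/d}b(\varepsilon)$, and so $w(\varepsilon)\le Cd\,\varepsilon^\alpha$.*

*Proof.* When $g_K(s)>0$, let $U_s$ be the uniform distribution on $K\cap L_s$. Then
$$P|_K=\int_0^\infty g_K(s)U_s\,ds,\qquad P|_K\ge g_K(s)U_s\ \text{ for each }s.$$
By the second relation, every point of $\partial_\varepsilon K$ lies in an open halfspace of $U_s$-measure at most $\varepsilon/g_K(s)$. Lemma 1 and (1) yield
$$U_s(\partial_\varepsilon K)\le d^{C/d}g_K(s)^{-\alpha}b(\varepsilon).$$
Since $U_s\{V\ge T\}=0$ for $s<T$, integration gives the result. ⌟

The next lemma supplies halfspaces with which a coarse approximation of a convex set can be refined. Its constants are large, but only their logarithms will matter.

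**Lemma 3.** *Let $0<\tau\le\min(1,\rho)$, and let $M\subset B$ be non-empty, compact and convex. There are at most $(C/\tau)^{(d-1)/2}$ families, each of at most $(Cd\rho/\tau)^{d+1}$ closed halfspaces, with the following property. If $K$ is compact and convex and $K\subset M\subset K+\rho B$, one can choose a halfspace from each family so that the intersection $K'$ of $B$ and the chosen halfspaces satisfies*
$$K\subset K'\subset K+\tau B .$$

*Proof.* Let $Z$ be a $\sqrt\tau$-net of the sphere of radius 3, with at most $(C/\tau)^{(d-1)/2}$ points. For $z\in Z$ let $\Gamma_z$ be the compact convex set of affine functions $\ell$ such that
$$|\nabla\ell|\le1,\qquad\ell\le\rho\text{ on }M,\qquad\ell(z)\ge\operatorname{dist}(z,M).$$
Put $\eta=\tau/(4\rho)$. By John's theorem, in suitable coordinates on its affine hull, $\Gamma_z$ contains the unit ball and lies in the concentric ball of radius $d+1$. Take an $\eta$-net of $\Gamma_z$ in these coordinates, with at most $(Cd/\eta)^{d+1}$ members. It meets $(1-\eta)\ell+\eta\Gamma_z$ for every $\ell\in\Gamma_z$. The family belonging to $z$ consists of the halfspaces $\{\ell'\le\tau/4\}$, with $\ell'$ a non-constant member of the net.

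Given $K$ and $z$, let $x$ be the point of $K$ nearest to $z$. The function $\ell(y)=\langle y-x,z-x\rangle/|z-x|$ belongs to $\Gamma_z$. Choose $\ell'$ in the net and in $(1-\eta)\ell+\eta\Gamma_z$. Then
$$\ell'\le\tau/4\text{ on }K,\qquad\ell'(z)\ge\operatorname{dist}(z,K)-\tau/4 .$$
So $\ell'$ is non-constant and its halfspace contains $K$. With these choices, every $y\in K'$ satisfies
$$|z-y|\ge\operatorname{dist}(z,K)-\tau/2\qquad(z\in Z).\tag3$$

Let $y\in K'\setminus K$, and let $u$ be the unit vector pointing to $y$ from the nearest point of $K$. The ray $y+su$ meets the sphere of radius 3 at some $s\ge2$. Choose $z\in Z$ within $\sqrt\tau$ of the meeting point, and put $a=\langle z-y,u\rangle\ge1$. Then
$$\operatorname{dist}(z,K)\ge\operatorname{dist}(y,K)+a,\qquad|z-y|\le\sqrt{a^2+\tau}\le a+\tau/2 .$$
By (3), $\operatorname{dist}(y,K)\le\tau$. ⌟

Start from $M=B$ and apply Lemma 3 successively with $\tau=1,\frac12,\frac14,\dots$ and $\rho=2\tau$. Since $(d+1)\log(Cd)\le C^{(d-1)/2}$, we obtain Bronshtein's entropy bound [5] in the following form. For every $\tau>0$ there is a family $\mathfrak M(\tau)$ of compact convex subsets of $B$ with
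$$\log|\mathfrak M(\tau)|\le(C_0/\tau)^{(d-1)/2},\tag4$$
such that every non-empty compact convex $K\subset B$ satisfies $K\subset M\subset K+\tau B$ for some $M\in\mathfrak M(\tau)$. We take $C_0\ge1$.

For compact convex $M\subset B$ write $M\ominus\tau=\{x:x+\tau B\subset M\}$. The cancellation law for convex sets and the monotonicity of surface area give
$$M\subset K+\tau B\ \Rightarrow\ M\ominus\tau\subset K,\qquad\lambda\big(M\setminus(M\ominus\tau)\big)\le d\tau\omega_d .\tag5$$

**Lemma 4.** *Let $P$ be log-concave and $0<\varepsilon\le1$. The closed convex sets are covered by at most $\exp(Cd^4\varepsilon^{-\theta})$ brackets of size at most $w(\varepsilon)+\varepsilon^\alpha/d$.*

*Proof.* Let $r=c/d^2$, with $c$ small. Put the origin at $x_0$. By John's theorem we can choose coordinates in which $L_1$ has diameter at most $r$ and contains a ball of radius $r/(2d)$. Since $g(1)\le1$ and $L_s\subset sL_1$ for $s\ge1$,
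$$\|p\|\omega_d\le R:=e(2d/r)^d,\qquad p(x)\le\|p\|e^{-|x|/r}\quad(|x|>r).$$
We construct brackets separately in the shells $2^jB\setminus2^{j-1}B$, $j\ge1$, and in $B$, and then take unions.

*The shells.* Put $m_j=R\,2^{jd}\exp(-2^{j-1}/r)$. On the $j$-th shell, $p\le m_j/\lambda(2^jB)$. If $c$ is small enough, then
$$\sum_{j\ge1}2^jm_j\le\frac1{2C_0d^2}.$$
Let $\tau_j=C_02^j\varepsilon^\alpha$. If $\tau_j\ge2$, use the single bracket formed by the empty set and the shell. Otherwise use the empty bracket and the brackets $(M\ominus\tau_j,M)$, $M\in\mathfrak M(\tau_j)$, dilated by $2^j$ and intersected with the shell.

By (5) the total size is at most $\sum d\tau_jm_j\le\varepsilon^\alpha/(2d)$. Only $O(\log(2/\varepsilon))$ shells have $\tau_j<2$. So by (4), and since $\alpha(d-1)/2=\theta$, the number of combinations is at most $\exp(C\varepsilon^{-\theta})$.

*The ball.* Apart from the empty set, we must cover the non-empty compact convex sets $K\subset B$. Put
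$$\rho=C_0\varepsilon^\alpha,\qquad\tau=\frac{\varepsilon^\alpha}{2d^2R}.$$
Choose $M\in\mathfrak M(\rho)$ for $K$. There are at most $\exp(\varepsilon^{-\theta})$ possibilities. As $\log R\le Cd\log d$, the families which Lemma 3 attaches to $M$ contain altogether at most
$$N=\lceil e^{Cd^3}\varepsilon^{-\theta}\rceil$$
halfspaces. Let $K'$ be the set given by that lemma.

We keep only a few of the halfspaces defining $K'$. Start from $Q=B$. At each step intersect $Q$ with that one of them which removes the most $P$-mass. Stop when none removes more than $\varepsilon$.

Suppose that a step removes mass at most $v$. Just before this step we have $Q\setminus K'\subset\partial_vQ$, so this step and all later ones together remove at most $w(v)$. By Lemma 2, the number of steps removing a mass in $(v/2,v]$ is therefore at most
$$2w(v)/v\le Cd\,v^{-\theta}.$$
Summing over $v=2\varepsilon,4\varepsilon,\dots$, we find that there are at most $k=\lceil Cd\varepsilon^{-\theta}\rceil$ steps. We may assume $N\ge k$. For given $M$, the number of possible final sets $Q$ is at most
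$$(eN/k)^k\le\exp(Cd^4\varepsilon^{-\theta}).$$

The stopping rule gives $Q_\varepsilon\subset K'\subset K+\tau B$. By (5),
$$Q_\varepsilon\ominus\tau\subset K\subset Q .$$
This bracket depends only on $Q$, and its size is at most $w(\varepsilon)+d\tau R=w(\varepsilon)+\varepsilon^\alpha/(2d)$. ⌟

**Lemma 5.** *For log-concave $P$ and all $n\ge1$,*
$$EG_n\le w(d^7/n)+\frac Cd\,n^{-\alpha}.$$

*Proof.* We may assume $\varepsilon=d^7/n\le1$. Apply Lemma 4 at each level $\varepsilon_j=2^j\varepsilon\le1$, $j\ge0$. Discard the brackets which cover no closed convex set, and let $\mathfrak E_j$ be the collection of the endpoints of the others. Then
$$G_n\le w(\varepsilon)+\varepsilon^\alpha/d+\max_{A\in\mathfrak E_0}|P_n(A)-P(A)|.$$

By Lemma 2, each $A\in\mathfrak E_j$ can be linked to a set $A'\in\mathfrak E_{j+1}$ with $P(A\triangle A')\le Cd\,\varepsilon_j^\alpha$. At the last level we link to the empty set, and the same bound holds.

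For $N$ functions with $|f|\le1$ and $\int f^2dP\le\delta$, Bernstein's inequality bounds the expected maximum of $|\int f\,d(P_n-P)|$ by
$$C\sqrt{\delta\log(2N)/n}+C\log(2N)/n .$$
Apply this to the functions $1_A-1_{A'}$ at each level. Since $\alpha\le2/5$, the resulting sums are geometric:
$$E\max_{A\in\mathfrak E_0}|P_n(A)-P(A)|\le C\sum_j\varepsilon_j^\alpha\Big(\frac{d^{5/2}}{\sqrt{n\varepsilon_j}}+\frac{d^4}{n\varepsilon_j}\Big)\le\frac Cd\,\varepsilon^\alpha .$$
Finally $\varepsilon^\alpha\le Cn^{-\alpha}$. ⌟

*Proof of Theorem 2.* The upper bound follows from Lemmas 5 and 2 and from (1). For the ball, Theorem 1 with $\varepsilon=1/(dn)$ and Lemma 1 give
$$EG_n\ge(1-1/d)\,b\big(1/(d^2n)\big)\ge(1-1/d)\,d^{-2\alpha}\,b(1/n).\qquad\lrcorner$$

## Dimension-Free Results for a Given Log-Concave Distribution

Call a convex body *smooth* if its boundary is $C^2$ with positive Gauss curvature $\kappa$. With $dS$ denoting surface measure, put
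$$\Omega(K)=\int_{\partial K}p^\theta\kappa^{1/(d+1)}dS,\qquad\mathcal A=\mathcal A(P)=\sup_{K\text{ smooth}}\Omega(K).$$
The measure $\kappa^{1/(d+1)}dS$ is the affine surface area measure. An affine map multiplies it by the $\theta$-th power of the absolute determinant, so $\mathcal A$ is affinely invariant.

**Theorem 3.** *Let $d\ge4$, let $P$ be log-concave on $R^d$ and let $n\ge1$. Then*

(i) $\ (1-1/d)\,w\big(1/(dn)\big)\le EG_n\le(1+C/d)\,w(d^7/n)$;

(ii) $\ c\,w(1/n)\le D_n\le EG_n\le C\,w(1/n)$;

(iii) $\ c\,\mathcal A\min(1,d\,n^{-\alpha})\le D_n\le EG_n\le C\,\mathcal A\,d\,n^{-\alpha}$.

*In particular, for $n\ge d^{d/2}$ both $D_n$ and $EG_n$ lie between two absolute multiples of $d\,\mathcal A(P)\,n^{-2/(d+1)}$.*

We use the following known facts. Let $\nu$ be a log-concave distribution with density $f$, barycentre $x$ and covariance matrix $\Sigma$.

(a) For convex sets, $\nu((1-t)A+tA')\ge\nu(A)^{1-t}\nu(A')^t$. Every halfspace containing $x$ has measure at least $1/e$. An affine function $Y$ with mean 0 and variance $v\le c$ satisfies $\log\int e^Yd\nu\le Cv$. These are results of Prékopa, Grünbaum and Borell; see [4].

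(b) We have
$$c^d\le f(x)\sqrt{\det\Sigma}\le\|f\|\sqrt{\det\Sigma}\le C^d .$$
The first inequality is classical [4]. The last is the slicing theorem [13].

(c) Let $\Lambda_\nu^*$ be the Legendre transform of the logarithmic Laplace transform of $\nu$. Then
$$\nu\{\Lambda_\nu^*\le r\}\le(Cr/d)^{d/2}\qquad(0<r\le d).$$
Indeed, we may take $x=0$ and $\Sigma$ the identity, and by (b) it suffices to bound the volume of the set. For $r\ge2$ the set lies in an absolute multiple of the $L_r$-centroid body ([16]; see also [3]), whose volume is at most $(Cr/d)^{d/2}$ by Paouris' theorem [19]. For $r<2$ it lies in $C\sqrt r\,B$, by the last statement in (a).

(d) Every convex body $M$ has affine surface area at most $d\omega_d^\alpha\lambda(M)^\theta\le C\lambda(M)^\theta$. This is the affine isoperimetric inequality ([22], Section 10.5).

Write $p(x)^\theta=\theta\int_{V(x)}^\infty(\|p\|e^{-s})^\theta ds$, and apply (d) to the bodies $K\cap L_s$. For smooth $K$ and $T\ge0$ this gives
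$$\int_{\partial K\cap\{V\ge T\}}p^\theta\kappa^{1/(d+1)}dS\le C\int_T^\infty g_K^\theta .\tag6$$
In particular $\mathcal A\le C$, by (2).

**Lemma 6.** *Let $P$ be log-concave with barycentre 0 and identity covariance, and put $\sigma^2=\int(|x|-\sqrt d)^2dP$. Then*
$$\mathcal A\ge\frac c{\sigma\sqrt d},\qquad w(\varepsilon)\ge c\min\Big(1,\frac{\sqrt d}\sigma\,\varepsilon^\alpha\Big).$$
*Consequently every log-concave $P$ satisfies*
$$\mathcal A\ge c/d,\qquad w(\varepsilon)\ge c\,\varepsilon^\alpha\quad(\varepsilon\le1).\tag7$$

*Proof.* Clearly $\sigma^2\le2d$, which gives the last assertion by affine invariance. With probability at least $3/4$, the norm $|x|$ lies in a subinterval of $[0,4\sqrt d]$ of length at most $4\sigma$. So for some $r\le4\sqrt d$ the integral of $p$ over the sphere of radius $r$ is at least $c/\sigma$. By (b), $p^\theta\ge cp$. Hence $\Omega(rB)\ge cr^{-\theta}/\sigma\ge c/(\sigma\sqrt d)$.

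Similarly, for any $\tau>0$ some shell $\{r-\tau\le|x|\le r\}$ with $r\le4\sqrt d$ has mass at least $c\min(1,\tau/\sigma)$. Each point of this shell lies in a cap of $rB$ of height at most $\tau$. The mass of such a cap is at most
$$\|p\|\,\omega_{d-1}\,\tau(2r\tau)^{(d-1)/2}\le(C\tau/\sqrt d)^{1/\alpha}.$$
For $\tau=c\sqrt d\,\varepsilon^\alpha$ this is less than $\varepsilon$. ⌟

We now describe $\partial_\varepsilon K$ by a smooth convex function. Let $K$ be compact and convex with $P(K)>0$. Put $\mu=P|_K$ and
$$\Lambda(\xi)=\log\int e^{\langle\xi,y\rangle}d\mu(y),\qquad F(x)=\sup_\xi\big(\langle\xi,x\rangle-\Lambda(\xi)\big).$$
By the standard theory of exponential families, $\nabla\Lambda$ is a diffeomorphism of $R^d$ onto the interior $O$ of the support of $\mu$, with inverse $\nabla F$. The sublevel sets of $F$ are compact subsets of $O$, and $\min F=t_0:=-\log P(K)\ge0$.

For $x\in O$ put
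$$Y_x(y)=\langle\nabla F(x),y-x\rangle,\qquad\nu_x=e^{F(x)+Y_x}\mu .$$
Then $\nu_x$ is a log-concave distribution with barycentre $x$ and covariance $(\nabla^2F(x))^{-1}$. Its density at $x$ is $p(x)e^{F(x)}$. So (b) gives
$$c^dp^2e^{2F}\le\det\nabla^2F\le C^dp^2e^{2F}\qquad\text{on }O.\tag8$$

**Lemma 7.** *In this situation, for all $\varepsilon>0$ and all real $t$,*

(i) $\ P(\partial_\varepsilon K)\le\mu\{F\ge\log(1/\varepsilon)-C_1d\}+C\varepsilon^\alpha$;

(ii) $\ \mu\{F\ge t\}\le Cd\,\mathcal A\,e^{-\alpha t}$.

*Proof.* (i) By Lemma 2, (1) and (2), the part of $\partial_\varepsilon K$ where $V\ge10d$ has mass at most $C\varepsilon^\alpha$. Let $x\in O$ with $V(x)<10d$, and let $f$ be the density of $\nu_x$. For $y\in O$,
$$-Y_x(y)=\log\frac{f(x)}{f(y)}+\log\frac{p(y)}{p(x)}\le\log\frac{\|f\|}{f(y)}+10d .$$
By the first inequality of (2), applied to $\nu_x$, the negative part of $Y_x$ has $\nu_x$-mean at most $11d$. The same holds for the positive part, because $Y_x$ has mean zero.

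If $H$ is a halfspace containing $x$, then $\nu_x(H)\ge1/e$. Jensen's inequality gives
$$\mu(H)=e^{-F(x)}\int_He^{-Y_x}d\nu_x\ge\exp(-F(x)-1-11ed).$$
So $x\in\partial_\varepsilon K$ implies $F(x)\ge\log(1/\varepsilon)-C_1d$.

(ii) If $t\le t_0+1$, the total mass of $\mu$ is $e^{-t_0}\le e^{-\alpha t_0}\le Ce^{-\alpha t}$, and (7) applies.

Let $t>t_0+1$. Since $F(x)-t_0=\log\int e^{-Y_x}d\nu_x$, fact (a) shows that $Y_x$ has $\nu_x$-variance at least $c$ whenever $x\in O$ and $F(x)\ge t$. This variance equals $\langle(\nabla^2F)^{-1}\nabla F,\nabla F\rangle$. By (8), the Gauss curvature $\kappa$ of the level surface of $F$ through $x$ therefore satisfies
$$\kappa\,|\nabla F|^{d+1}=\det\nabla^2F\cdot\langle(\nabla^2F)^{-1}\nabla F,\nabla F\rangle\ge c^{d+1}p^2e^{2F}.$$
Equivalently,
$$p\le Ce^{-\alpha F}p^\theta\kappa^{1/(d+1)}|\nabla F| .$$
The bodies $\{F\le v\}$, $v\ge t$, are smooth. The coarea formula yields
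$$\mu\{F\ge t\}\le C\int_t^\infty e^{-\alpha v}\,\Omega(\{F\le v\})\,dv\le\frac C\alpha\,\mathcal A\,e^{-\alpha t}.\qquad\lrcorner$$

**Lemma 8.** *For log-concave $P$ and all $\varepsilon>0$ we have $w(e^d\varepsilon)\le Cw(\varepsilon)$.*

*Proof.* We may assume $\varepsilon\le1$. Put $t=\log(1/\varepsilon)$ and $t'=t-(C_1+1)d$. By Lemma 7(i) and (7), it suffices to prove $\mu\{F\ge t'\}\le Cw(\varepsilon)$ for every $K$ as above. We ignore the single point at which $\nabla F=0$.

If $x\in O$ and $F(x)\ge t$, then $\mu\{Y_x\ge0\}<e^{-F(x)}\le\varepsilon$. These points lie in $\partial_\varepsilon K$, so their mass is at most $w(\varepsilon)$.

Divide $[t',t]$ into a bounded number of intervals of length at most $\gamma d$, where $\gamma\le1$ is a small absolute constant. Let $F(x)$ lie in the interval with right endpoint $v$. We have
$$\Lambda^*_{\nu_x}=F-F(x)-Y_x,$$
and this function is at most $\gamma d$ on $\{F\le v\}\cap\{Y_x\ge0\}$. By (c),
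$$P(\{F\le v\}\cap\{Y_x\ge0\})\le e^{-t'}(C\gamma)^{d/2}<\varepsilon,$$
provided $\gamma$ is small enough. Thus $x\in\partial_\varepsilon\{F\le v\}$. Each interval accounts for mass at most $w(\varepsilon)$. ⌟

**Lemma 9.** *For log-concave $P$ and $0<\varepsilon\le1$,*
$$c\,\mathcal A\min(1,d\,\varepsilon^\alpha)\le w(\varepsilon)\le C\,\mathcal A\,d\,\varepsilon^\alpha .$$

*Proof.* The upper bound follows from Lemma 7 and (7).

For the lower bound choose a smooth $K$ with $\Omega(K)\ge\mathcal A/2$. By (2) and (7) we can fix $T=Cd$ so that the right side of (6) is at most $\mathcal A/4$. Using (6) with the lower limit 0, and Hölder's inequality, we get
$$\mathcal A/4\le C\int_0^Tg_K^\theta\le CT^\alpha P(K)^\theta .$$
As $T^\alpha\le C$ and $\mathcal A\ge c/d$, it follows that $P(K)\ge c\,\mathcal A$. If $P(K_\varepsilon)=0$ we are done. So assume $P(K_\varepsilon)>0$, which implies $\varepsilon<P(K)$.

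Let $h_K$ be the support function of $K$. For $\xi\ne0$ define $a(\xi)>0$ by
$$\mu\{y:\langle\xi,y\rangle>h_K(\xi)-a(\xi)\}=\varepsilon .$$
The function $a$ is positively homogeneous and is bounded on the unit sphere. With $u=u(x)$ the outer unit normal, put
$$I=\int_{\partial K}a(u)\,p\,dS .$$
We first bound $P(\partial_\varepsilon K)$ below in terms of $I$, and then bound $I$ below.

The set $K^s=(1-s)K+sK_\varepsilon$ has support function at most $h_K-sa$. For small $s$, the points $x-ru(x)$ with $x\in\partial K$ and $0\le r<s\,a(u(x))$ are therefore distinct points of $K\setminus K^s$. Since $p$ is lower semicontinuous, Fatou's lemma gives
$$\liminf_{s\to0}s^{-1}P(K\setminus K^s)\ge I .$$
On the other hand, (a) gives $P(K\setminus K^s)\le sP(K)\log(P(K)/P(K_\varepsilon))$. Hence
$$P(\partial_\varepsilon K)\ge P(K)\big(1-e^{-I/P(K)}\big)\ge\tfrac12\min(P(K),I).\tag9$$

Apply Hölder's inequality on $\partial K\cap\{V<T\}$, and change variables by the Gauss map:
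$$\Big(\frac{\mathcal A}4\Big)^{d+1}\le I^d\int_{\partial K\cap\{V<T\}}\frac{\kappa}{p\,a(u)^d}\,dS\le I^d\,\frac{e^T}{\|p\|}\int_{|u|=1}a(u)^{-d}du .\tag{10}$$
The last integral equals $d^{1-d}\lambda\{a\le d\}$.

Put $t=\log(1/\varepsilon)$. If $a(\xi)\le d$, then $\Lambda(\xi)\ge h_K(\xi)-d-t$, and so
$$F(\nabla\Lambda(\xi))\le h_K(\xi)-\Lambda(\xi)\le t+d .$$
Substitute $\xi=\nabla F(x)$ and use (8):
$$\lambda\{a\le d\}\le\int_{F\le t+d}\det\nabla^2F\,d\lambda\le C^d\|p\|\int_{F\le t+d}e^{2F}d\mu .$$
By Lemma 7(ii), and since $F\ge0$ and $\mathcal A\le C$, the last integral is at most
$$\sum_{0\le j\le t+d}e^{2j+2}\,Cd\,e^{-\alpha j}\le C^d\varepsilon^{\alpha-2}.$$
Now $2-\alpha=\alpha d$. Inserting these estimates in (10) and taking $d$-th roots, we find
$$I\ge c\,d\,\mathcal A^{1+1/d}\varepsilon^\alpha\ge c\,d\,\mathcal A\,\varepsilon^\alpha,$$
the last step by (7). Together with (9) this proves the lemma. ⌟

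*Proof of Theorem 3.* Part (i) follows from Theorem 1, Lemma 5 and (7). Since $4\le e^d$ and $d^7\le e^{3d}$, Lemma 8 shows that $w(1/(4n))$, $w(1/n)$ and $w(d^7/n)$ agree up to absolute factors. So (ii) follows from (i) and the bound for $D_n$ in Theorem 1. Part (iii) follows from (ii) and Lemma 9. Finally $d\,n^{-\alpha}\le2$ when $n\ge d^{d/2}$. ⌟

It remains to see how small the error can be.

**Theorem 4.** *Let $d\ge4$ and $n\ge1$.*

(i) *Every log-concave $P$ on $R^d$ satisfies $\mathcal A(P)\ge c/\sqrt d$ and $D_n\ge c\min(1,\sqrt d\,n^{-\alpha})$.*

(ii) *A non-degenerate normal distribution satisfies $\mathcal A(P)\le C/\sqrt d$ and $EG_n\le C\min(1,\sqrt d\,n^{-\alpha})$.*

*Proof of* (i). The thin-shell theorem [14] states that the number $\sigma$ of Lemma 6 is bounded by an absolute constant. Combine that lemma with Theorem 1. ⌟

*Proof of* (ii). By Theorem 3 it suffices to bound $\mathcal A$ for the standard normal distribution. Let $K$ be smooth. At $x\in\partial K$ put
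$$k=\kappa^{1/(d-1)},\qquad h=\langle x,u(x)\rangle,\qquad J=\int_0^1(1+tk)^{d-1}e^{-th-t^2/2}dt .$$
The outer normal rays of $K$ are disjoint, and the principal curvatures satisfy $\prod(1+t\kappa_i)\ge(1+tk)^{d-1}$. This and the divergence theorem give
$$\int_{\partial K}Jp\,dS\le1,\qquad\int_{\partial K}hp\,dS=\int_K(d-|x|^2)\,dP\le\sqrt{2d}.$$
From $e^y\ge y$ we get $-h\le CJ$, and so $\int_{\partial K}h_+p\,dS\le C\sqrt d$.

Let $\Delta=\partial K\cap\{|x|^2<20d\}$. We claim that $(d-1)k-2h\le CJ$ on $\Delta$. For $k\le1$ this follows from $1+tk\ge e^{tk/2}$ and $e^y\ge y$. For $k>1$, integration over $\frac12\le t\le1$ gives $J\ge ck(3/2)^de^{-\sqrt{20d}}$, which suffices. Hence
$$\int_\Delta kp\,dS\le C/\sqrt d .$$

On $\Delta$ we have $p^\theta\le Cp$ and $\kappa^{1/(d+1)}=k^\theta\le C(k+1/d)$. By Ball's theorem [1], $\int_{\partial K}p\,dS\le4d^{1/4}$. Thus $\Delta$ contributes at most $C/\sqrt d$ to $\Omega(K)$. By (6) and (2), the rest of $\partial K$ contributes at most $Ce^{-5d/2}$. ⌟

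**Remark.** Let $d\ge4$, let $P$ be log-concave and let $0<\delta<c$. By Theorems 2 and 4, the least $n$ with $EG_n\le\delta$ lies between
$$(c\sqrt d/\delta)^{(d+1)/2}\qquad\text{and}\qquad(Cd/\delta)^{(d+1)/2}.$$
Up to the values of $c$ and $C$, the normal distribution attains the first bound and the ball the second. For an individual $P$ we have determined $EG_n$ only up to absolute factors, or up to the change of sample size in Theorem 3(i). Whether $EG_n/w(1/n)$ tends to 1 as $d\to\infty$, uniformly in $n$ and in log-concave $P$, is not settled here.

**Acknowledgements.** Several ideas above are borrowed. The lower bound for $D_n$ by removal of caps follows Schmidt [21], and the use of Wendel's theorem in a lens follows Bárány and Larman [2]. Approximating a convex set from a net on a surrounding sphere is the method of Dudley and Bronshtein ([5], [7]). The relation between the logarithmic Laplace transform and isotropic constants behind (8) goes back to Klartag [12]. The comparison of halfspace depth with the Cramér transform is used in [3] and the work cited there. The Hölder step (10) is modelled on Lutwak's formula for affine surface area [17]. Thin shells were used to bound maximal affine surface areas by Giladi, Huang, Schütt and Werner [8], and normal rays in Gauss space by Nazarov [18].
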